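\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Persistent Edges and Independent Shocks:\\ Non-nestedness without High-level Assumptions in VAR--LiNGAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structure recovered by VAR--LiNGAM can be checked for bootstrap persistence of its edges and for independence of its shocks. Doan Nguyen and Bucciol (2026) showed that these checks are non-nested in a bivariate model, assuming that the bootstrap and the block-permutation dHSIC diagnostic remain valid after recovery. We prove non-nestedness, with the limits of both classifiers, from primitive conditions and for every dimension, lag order and acyclic graph. The shocks are conditionally Gaussian, their variances may be dependent across equations and over time, and their fourth moments may be infinite. The bootstrap assumptions hold for the global log cosh estimator. The assumption on the diagnostic is false: on independent shocks its limiting rejection rate can be arbitrarily close to one. A finite-dimensional adjustment, which needs no refitting, restores the nominal level for every root-$T$ recovery method under weak dependence. We also derive the limit of the persistence rule at noise-scale cutoffs, and construct dependent shocks whose bootstrap output has the same limit law as that of independent ones.
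\end{abstract}

\section{Introduction}

A reduced-form VAR determines its innovations but leaves their contemporaneous structure open. VAR--LiNGAM selects a structure by requiring an acyclic graph and independent non-Gaussian shocks (Shimizu et al., 2006; Hyv\"arinen et al., 2010; Moneta et al., 2013). Two checks can follow. The bootstrap shows whether an edge is \emph{persistent}, and a test on the recovered shocks shows whether independence is \emph{supported}.

Doan Nguyen and Bucciol (2026), henceforth DB, showed that neither property implies the other. Their Proposition~A.1 places a bivariate SVAR(1) in each cell of the support-by-persistence table. It also states that persistence is classified correctly with probability tending to one, and that support is declared with limiting probability $1-\alpha$ under independence and zero under dependence. Besides correct specification, the proposition uses three high-level assumptions. Their Assumptions~A.2 and~A.3 postulate convergence, rates and bootstrap consistency under independent and dependent shocks. Their Assumption~A.4 postulates that the block-permutation dHSIC test keeps its level on recovered shocks. DB derive the population limit and consistency for their bivariate shared-scale example. They leave open bootstrap regularity, the validity of the diagnostic, systems with more than two variables, and cutoffs of the order of the bootstrap noise. This paper addresses these four questions.

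The first contribution is a non-nestedness theorem that uses none of the three assumptions (Theorem~\ref{th:main}). It covers every dimension, lag order and acyclic graph, and allows general dependence among the conditional variances of the shocks. It classifies all edges at once and needs no margin between the leading edge and the runner-up.

The second contribution concerns the diagnostic, which has to be changed for that theorem to hold. With the original statistic, the limit $1-\alpha$ fails at all but isolated levels $\alpha$ whenever the shocks are i.i.d.\ with independent components of finite Fisher information. This includes the $t_3$ example of DB. Over two-point Gaussian scale mixtures, the worst-case limiting size is one at every level (Theorem~\ref{th:fail}). We give an adjusted statistic whose block-permutation $p$-value is asymptotically valid after dynamic estimation, structural recovery and data-dependent ordering, under weak temporal dependence (Theorem~\ref{th:adj}).

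The third contribution concerns what persistence measures. At a noise-scale cutoff the persistence rule is asymptotically a $t$-test on the largest coefficient, with an explicit critical value (Proposition~\ref{pr:oc}). Moreover, a dependent-shock process can reproduce the joint limit law of the estimate and its bootstrap replicates under independence (Proposition~\ref{pr:twin}). Non-nestedness therefore extends from one binary rule to the limiting bootstrap distribution itself.

\section{Related literature}

\subsection{Recovery under dependent shocks}
Separation of sources with dependent variances was studied by Hyv\"arinen and Hurri (2004) and Kawanabe and M\"uller (2005). Mesters and Zwiernik (2024) identify non-independent components from moment tensors. The estimator analysed by DB and here maximizes the squared symmetric FastICA contrast, whose limit law for i.i.d.\ independent sources is due to Miettinen et al.\ (2017). Martinoli et al.\ (2026) obtain the limit law of a distance-covariance estimator on VAR residuals, for i.i.d.\ independent shocks with more than four moments. Our Lemma~\ref{le:pop} extends the concavity argument in Proposition~A.2 of DB.

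\subsection{Testing independence of recovered shocks}
That estimation changes the null law of a specification test is classical (Durbin, 1973). Sen and Sen (2014), Matteson and Tsay (2017) and Wang et al.\ (2021) handle this effect for kernel and distance statistics by refitting in each resample. Amengual et al.\ (2022) account for it in moment tests. Our adjustment applies the projection idea of Neyman (1959) to the dHSIC statistic of Pfister et al.\ (2018). Wornbard et al.\ (2026) debias a kernel statistic in regression. The new element here is the validity of block permutation, without refitting, on serially dependent recovered shocks.

Hallin et al.\ (2024) study the same type of statistic in the i.i.d.\ independent component model and note that its null law depends on the estimator. Their Section~4.1 argues that permuting the estimated components nevertheless gives an exact test. Theorem~\ref{th:fail} shows that this cannot hold in general when the permuted components are not re-estimated.

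\subsection{Resampling and Gaussian quadratic forms}
The moving-block bootstrap is due to K\"unsch (1989), and Br\"uggemann et al.\ (2016) justify it for conditionally heteroskedastic VARs. Shen et al.\ (2024) treat block permutation for two observed series. Komatsu et al.\ (2010) correct the bias of bootstrap frequencies in LiNGAM. To compare two Gaussian quadratic forms we use a ratio of Fredholm determinants, a device from the small-ball theory of Nazarov (2009) and Petrova (2019).

\section{Framework: model, classifiers and non-nestedness}

Fix $d\ge2$ and $p\ge0$. Let $y_t$ be the stationary $d$-dimensional process
\begin{equation}\label{eq:model}
(I-B)y_t=x_t,\qquad x_t=a_0+A_1x_{t-1}+\dots+A_px_{t-p}+e_t,
\end{equation}
where $B$ is acyclic and the autoregression is stable. Every stable recursive SVAR can be written in this way. We observe the rows $\xi_t=(1,y_t',\dots,y_{t-p}')'$ for $t=1,\dots,T$, and put $X_t=(1,x_{t-1}',\dots,x_{t-p}')'$. After discarding an incomplete block, $T=m\ell$. The block length $\ell$, the number of blocks $m$, and the numbers of resamples and of permutations all tend to infinity, at arbitrary rates.

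\subsection{Conditions on the shocks}
Let $(\varepsilon_t)$ be i.i.d.\ with natural filtration $(\mathcal F_t)$. Write $E_t^q$ for expectation given $\varepsilon_t,\dots,\varepsilon_{t-q+1}$, with $E_t^0=E$.

\begin{assumption}\label{as:weak}
The shock $e_t$ is a fixed square-integrable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$ with $E[e_t\mid\mathcal F_{t-1}]=0$. The numbers $\theta_q=(E|e_t-E_t^qe_t|^2)^{1/2}$ are summable. Each $e_{jt}$ has a density that is positive on an interval and zero elsewhere.
\end{assumption}

\begin{assumption}\label{as:cg}
We have $e_{jt}=V_{jt}^{1/2}\nu_{jt}$, where $V_t$ is stationary, $V_{jt}>0$, $EV_{jt}=1$, and $\nu_t\sim N(0,I_d)$ is independent of $(V_t,\mathcal F_{t-1})$. For $j\ne k$, $E[V_{jt}V_{kt}]<\infty$ and $\Pr(V_{jt}\ne V_{kt})>0$. Finally, $\sup_{k\ge1}E[|e_t|^2|e_{t-k}|^2]<\infty$.
\end{assumption}

A standardized $t_3$ shock has $1/V_{jt}\sim\chi^2_3$. Multiplying independent shocks of this kind by normalized lognormal volatilities preserves both assumptions, whether the log-volatilities are shared or separate, i.i.d.\ or stable Gaussian autoregressions. All the $t_3$ designs of DB are therefore included. The requirement $\Pr(V_{jt}\neq V_{kt})>0$ cannot be dropped, since otherwise the law of $e_t$ is invariant under rotations of the $(j,k)$ plane.

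We distinguish two cases:
\begin{itemize}
\item[(I)] the $d$ series $(e_{jt})_t$ are mutually independent;
\item[(D)] the components of the vector $e_t$ are not mutually independent.
\end{itemize}
For shocks that are i.i.d.\ over time these cases are exhaustive.

\subsection{Recovery and the two classifiers}
Let $G=\log\cosh$, $g=\tanh$ and $\nu\sim N(0,1)$.

\begin{definition}[Recovery]\label{de:rec}
Let $\hat u_t$ be the least-squares residuals of a VAR($p$) with intercept. Among matrices $W$ with rows $w_j'$ for which $W\hat u_t$ has identity sample covariance, $\hat W$ maximizes
\[
\sum_{j=1}^d\Big\{EG(\nu)-\frac1T\sum_tG(w_j'\hat u_t)\Big\}^2 .
\]
As in Shimizu et al.\ (2006), its rows are ordered to minimize $\sum_j1/|\hat W_{jj}|$. Put $\hat e_t=\hat W\hat u_t$ and $\hat B=I-\diag(\hat W)^{-1}\hat W$. The leading edge $\hat J$ is the position of the largest entry of $\hat B$ in absolute value.
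\end{definition}

\begin{definition}[Persistence]\label{de:per}
A resample consists of $m$ blocks of $\ell$ consecutive rows $\xi_t$, with independent uniform starting points. Repeating the recovery on it gives $\hat B^*$. The stability of an edge is the share of resamples with $|\hat B^*_{jk}|\ge\eta_T$. Its sign consistency is the fraction of those resamples in which the sign agrees with $\hat B_{jk}$. The edge is persistent if these two numbers reach fixed thresholds $\underline s,\underline c\in(0,1)$. We write $\widehat P=1$ if $\hat J$ is persistent.
\end{definition}

For $h\in(0,\infty)^d$ let $\|v\|_h^2$ be the integral of $|v(s)|^2$ against the law $N(0,\diag(h_j^{-2}))$ on $\mathbb R^d$. The bandwidth $\hat h_j$ is a fixed multiple of the median of $|\hat e_{jt}-\hat e_{jt'}|$ over $t\neq t'$. Given permutations $\pi=(\pi_1,\dots,\pi_d)$ of the time index, put
\begin{equation}\label{eq:mu}
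\hat\mu^\pi(s)=\frac1T\sum_t\prod_je^{\ii s_j\hat e_{j,\pi_j(t)}}-\prod_j\frac1T\sum_te^{\ii s_j\hat e_{jt}} .
\end{equation}
We omit $\pi$ when nothing is permuted. Then $\|\hat\mu\|_{\hat h}^2$ is the dHSIC statistic with Gaussian kernels. Let $\hat D$ be the derivative of $\hat\mu$ at $\delta=0$ when $\hat e_t$ is replaced by $\hat e_t+\delta\xi_t$, where $\delta$ is a real matrix with rows $\delta_j'$. For a constant $\lambda>0$, set $\lambda_T=\lambda m^{-1/2}$ and
\begin{equation}\label{eq:Q}
Q^\pi=T\|\hat\mu^\pi\|_{\hat h}^2,\qquad
\widetilde Q^\pi=T\min_\delta\Big\{\|\hat\mu^\pi+\hat D\delta\|_{\hat h}^2+\lambda_T\sum_j|\delta_j|^2/\hat h_j^2\Big\}.
\end{equation}
The minimization is a ridge regression. Its regressors $\hat D$ are computed once, from the unpermuted data.

\begin{definition}[Independence support]
Hold the first series fixed and reorder the $m$ disjoint blocks of each other series uniformly and independently. With $R$ such draws, the $p$-value is $(1+\#\{\pi:Q^\pi\ge Q\})/(R+1)$. We write $\widehat S=1$ if it exceeds $\alpha\in(0,1)$. This is the classifier of DB. The adjusted classifier $\widetilde S$ uses $\widetilde Q$ in place of $Q$.
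\end{definition}

\subsection{Non-nestedness in every dimension}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:weak} and~\ref{as:cg} hold, and let $\eta_T\to0$ with $\sqrt T\eta_T\to\infty$.
\begin{enumerate}
\item[(i)] Whether or not the shocks are independent, $\sqrt T(\hat B-B)$ has a centred Gaussian limit. The conditional law of $\sqrt T(\hat B^*-\hat B)$ converges in probability to the same limit.
\item[(ii)] With probability tending to one, the persistent edges are exactly the non-zero entries of $B$, and $\widehat P=\mathbf 1\{B\ne0\}$.
\item[(iii)] $\Pr(\widetilde S=1)$ tends to $1-\alpha$ under \textup{(I)} and to zero under \textup{(D)}.
\end{enumerate}
Hence, for every $d$ and $p$, all four cells of the support-by-persistence table are attained, and every acyclic graph is the limiting persistent graph both under \textup{(I)} and under \textup{(D)}.
\end{theorem}

The limiting recovered shocks are the $e_t$ themselves. The population labels of DB are thus $S_0=1$ under (I), $S_0=0$ under (D), and $P_0=\mathbf 1\{B\ne0\}$. For this estimator, part~(i) proves the rate and bootstrap clauses of their Assumptions~A.2 and~A.3. Appendix~\ref{ap:S} contains the proofs for the support axis and Appendix~\ref{ap:P} those for the persistence axis.

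\section{Independence support on recovered shocks}\label{se:S}

This section does not use Assumption~\ref{as:cg} and is not tied to one estimator. Call a recovery \emph{root-$T$} if, with probability tending to one,
\begin{equation}\label{eq:rootT}
\hat e_t=e_t+\hat\delta\xi_t=e_t+\hat\Delta e_t+\hat\gamma X_t,\qquad \hat\delta=O_p(T^{-1/2}),
\end{equation}
after a relabelling and an invertible affine change of each recovered shock. Both changes may depend on the data. The second equality defines $\hat\Delta$ and $\hat\gamma$. Call the recovery \emph{whitened} if the recovered shocks have zero sample covariances. Call it \emph{asymptotically linear} if, for $j\ne k$, $\hat\Delta_{jk}=T^{-1}\sum_t\psi_{jk}(e_t)+o_p(T^{-1/2})$ with $\psi_{jk}$ centred and square-integrable. Under the assumptions of Theorem~\ref{th:main}, the recovery of Definition~\ref{de:rec} has all three properties (Lemma~\ref{le:lin}).

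Let $h$ be the limit of $\hat h$ and $\phi$ the characteristic function of $e_t$. Put $z_{jt}=e^{\ii s_je_{jt}}$, $\phi_j=Ez_{jt}$ and
\begin{equation}\label{eq:zeta}
\zeta_t(s)=\sum_{\mathcal I\subseteq\{1,\dots,d\},\ |\mathcal I|\ge2}\ \prod_{j\in\mathcal I}(z_{jt}-\phi_j)\prod_{j\notin\mathcal I}\phi_j .
\end{equation}

\subsection{The unadjusted diagnostic}

\begin{theorem}\label{th:fail}
Let the shocks satisfy Assumption~\ref{as:weak}, be i.i.d.\ over time and have independent unit-variance components. Let the recovery be root-$T$ and whitened. Any block length with $m\to\infty$ is allowed, including $\ell=1$.
\begin{enumerate}
\item[(i)] Suppose the recovery is asymptotically linear. Let $(Z,\Delta)$ be centred Gaussian with the covariance of $(\zeta_t,\psi(e_t))$. Let $F_0$ and $F_1$ be the distribution functions of $\|Z\|_h^2$ and $\|Z+\sum_{j\ne k}\Delta_{jk}s_j\partial_k\phi\|_h^2$. Then
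\[
\Pr(\widehat S=1)\to F_1\big(F_0^{-1}(1-\alpha)\big).
\]
If each shock has finite Fisher information for location, the levels $\alpha$ at which this limit equals $1-\alpha$ have no accumulation point in $(0,1)$.
\item[(ii)] If each shock has the law $0.9N(0,1)+0.1N(0,L^2)$, $L\ge2$, rescaled to unit variance, then
\[
\limsup_{T\to\infty}\Pr(\widehat S=1)\le CL^{-1/3},
\]
where $C$ depends only on $d$, $\alpha$ and the bandwidth multiple.
\end{enumerate}
\end{theorem}

The shocks in (ii) satisfy Assumption~\ref{as:cg} and have moments of all orders. They are independent and consistently recovered, yet for large $L$ they are almost always declared dependent. This refutes Assumption~A.4 of DB. The cause is whitening: to remove a chance sample correlation, the recovery mixes the shocks by an amount of order $T^{-1/2}$, and the kernel detects that mixing.

The proof of (i) uses only the convergence of the bandwidths. It therefore also covers fixed bandwidths on standardized components.

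\subsection{The adjusted diagnostic}

\begin{theorem}\label{th:adj}
Let Assumption~\ref{as:weak} hold and let the recovery be root-$T$. Under \textup{(I)}, the $p$-value based on $\widetilde Q$ converges in law to the uniform distribution on $(0,1)$. Under \textup{(D)}, the $p$-values based on $\widetilde Q$ and on $Q$ both tend to zero in probability.
\end{theorem}

No symmetry, no moment above the second and no knowledge of the influence function is needed. To first order the estimation error moves $\hat\mu$ within the range of $\hat D$, and the regression in \eqref{eq:Q} removes that range. The penalty discounts directions of $\hat D$ that vanish in the limit. It also preserves consistency against alternatives that lie in the range.

\section{Persistence at the scale of bootstrap noise}

Under Assumption~\ref{as:cg}, dropping the time index, define
\[
\kappa_j=EG(\nu)-EG(e_j),\qquad a_{jk}=E[g'(e_j)e_k^2],\qquad b_j=E[g(e_j)e_j],
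\]
and $\Lambda_{jk}=\kappa_j(a_{jk}-b_j)+\kappa_k(a_{kj}-b_k)$. Lemma~\ref{le:pop} shows that $\Lambda_{jk}>0$. The influence functions of the recovery are
\begin{equation}\label{eq:psi}
\psi_{jk}=\Lambda_{jk}^{-1}\big\{\kappa_kg(e_k)e_j-\kappa_jg(e_j)e_k+(\kappa_jb_j-\kappa_ka_{kj})e_je_k\big\},\qquad j\ne k .
\end{equation}
Let $\Omega$ be their covariance matrix and $\sigma_{jk}^2=E\psi_{jk}^2$. Let $\hat\sigma_{jk}$ be a consistent estimate, such as the normalized bootstrap interquartile range of $\sqrt T\hat B^*_{jk}$ in the setting below.

\begin{proposition}\label{pr:oc}
Let Assumptions~\ref{as:weak} and~\ref{as:cg} hold. Keep the process $x_t$ fixed, and let $B=H/\sqrt T$ with $H$ acyclic. Use the cutoff $\eta_T=\tau\hat\sigma_{\hat J}/\sqrt T$ with $\tau\ge0$. With $\Phi$ the standard normal distribution function, put
\[
s_\tau(z)=\Phi(z-\tau)+\Phi(-z-\tau),\qquad
z^*=\min\{z\ge0:\ s_\tau(z)\ge\underline s,\ \Phi(z-\tau)\ge\underline c\,s_\tau(z)\}.
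\]
Then $\Pr(\widehat P=1)\to\Pr(|Y_J|\ge z^*\sigma_J)$, where $Y\sim N((H_{jk})_{j\neq k},\Omega)$ and $J$ maximizes $|Y_{jk}|$.

If $H=0$, the limit is at most $2d(d-1)\Phi(-z^*)$. If in addition the components of $e_t$ are exchangeable, it is at least $1-\{2\Phi(z^*)-1\}^{d(d-1)/2}$.
\end{proposition}

DB use $(\underline s,\underline c)=(0.70,0.80)$ and suggest a cutoff of about two standard deviations. This gives $z^*\approx2.524$. With exchangeable shocks and no edges, the limiting rate of false persistence is then below $2.4\%$ for $d=2$. It exceeds $6.7\%$ for $d=4$ and $65\%$ for $d=14$. The multiple $\tau$ must therefore grow with the dimension, and the upper bound shows how to choose it.

In the simulations of DB, shared volatility roughly doubles the bootstrap noise. One might therefore hope to detect dependence from finer features of the bootstrap distribution. Its limit does not carry that information in general.

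\begin{proposition}\label{pr:twin}
Let the shocks be i.i.d.\ over time and satisfy Assumption~\ref{as:cg} with $V_1,\dots,V_d$ independent. Suppose $V_1$ has infinite support and $V_2$ is not constant. Then some i.i.d.\ shock process with the same marginals satisfies Assumption~\ref{as:cg} and \textup{(D)}, and has the following property. For every acyclic $B$ and every number $r$ of resamples,
\[
\sqrt T\big(\hat B-B,\ \hat B^{*1}-B,\dots,\hat B^{*r}-B\big)
\]
has the same limit law under the two processes. The limits in Proposition~\ref{pr:oc} also coincide.
\end{proposition}

\section{Discussion: scope and open questions}

Like the population analysis of DB, the results on persistence concern the global maximizer of the contrast. We do not prove them for deflationary FastICA or DirectLiNGAM. Section~\ref{se:S} applies to those methods whenever they satisfy its conditions. Correct specification of the lag order is maintained throughout.

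Theorem~\ref{th:fail}(i) does not give the sign or size of the distortion for $t_3$ shocks at $\alpha=0.10$, nor does it exclude that this level is exceptional. The simulations of DB suggest that the distortion is small there. Part~(ii) shows that this does not carry over to other shock laws.

All limits are pointwise in the shock process, with $d$ fixed. Shocks that are independent at each date but dependent across dates and equations fall under neither (I) nor (D). We report no simulations, and the choice of $\lambda$ in short samples remains open.

\section{Conclusion}

Persistence and independence support are non-nested in every dimension, and the limits of both classifiers follow from conditions on the shocks alone. For conditionally Gaussian shocks the bootstrap selects the same graph with or without independence, so independence has to be assessed separately. That assessment must allow for the estimation of the shocks. The adjusted statistic does so at the cost of one ridge regression per permutation.

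\appendix

\section{The support axis}\label{ap:S}

Throughout, Assumption~\ref{as:weak} holds and the recovery is root-$T$. We write $\PP a=T^{-1}\sum_ta_t$, and $C$ denotes a constant that may change from line to line.

We begin with three reductions. First, both statistics in \eqref{eq:Q} are unchanged by the maps $\hat e_j\mapsto c_j\hat e_j+c_j'$. Such a map multiplies \eqref{eq:mu} by a phase, and rescales $s_j$, $\hat h_j$ and $\delta_j$ together. Second, applying one block permutation to all series leaves \eqref{eq:mu} unchanged. We may thus take all of $\pi_1,\dots,\pi_d$ independent and uniform. Labels then play no role, and we may assume \eqref{eq:rootT} as written.

Third, $\PP|\hat e-e|\to_p0$. By the ergodic theorem, the empirical law of the pairwise distances in each series converges to a law with a unique positive median. Hence $\hat h\to_ph$. We work in the real Hilbert space $\mathcal H$ of complex functions with norm $\|\cdot\|=\|\cdot\|_{h/2}$. For $h'$ near $h$ we have $\|v\|_{h'}\le C\|v\|$, and $(v,h')\mapsto\|v\|_{h'}$ is continuous. Polynomials in $|s|$ are integrable against the Gaussian weight.

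We shall use one covariance bound. For $q\ge0$ and $a_t=z_{jt}-E_t^qz_{jt}$,
\begin{equation}\label{eq:cov}
|E[a_0\bar a_k]|\le s_j^2\,\theta_q\,\theta_{|k|}.
\end{equation}
Indeed $(E|a_t|^2)^{1/2}\le|s_j|\theta_q$ and $\theta$ is non-increasing, which settles $|k|\le q$. For $k>q$, $a_k$ differs from $z_{jk}-E_k^kz_{jk}$ by a centred variable independent of $\mathcal F_0$, and the Cauchy--Schwarz inequality applies again.

Let $\mu^\pi$ be \eqref{eq:mu} computed from the true shocks, and define
\[
D\delta=\sum_j\ii s_j\delta_j'\Big\{E[\xi_te^{\ii s'e_t}]-E[\xi_tz_{jt}]\prod_{k\ne j}\phi_k\Big\}.
\]
The first lemma shows that estimation affects the observed statistic but not the permuted ones.

\begin{lemma}\label{le:exp}
Suppose only that $m\to\infty$.
\begin{enumerate}
\item[(i)] $\|\hat D-D\|=O_p(T^{-1/3})$ and $\hat\mu=\mu+D\hat\delta+o_p(T^{-1/2})$.
\item[(ii)] For random $\pi$, $\|\mu^\pi\|=O_p(m^{-1/2})$ and $\hat\mu^\pi=\mu^\pi+o_p(T^{-1/2})$.
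\end{enumerate}
\end{lemma}

\begin{proof}
Compute \eqref{eq:mu} from $e_t+\delta\xi_t$. For all $\pi$ and $\delta$, its second partial derivatives in $\delta$ are bounded by $2|s|^2\PP|\xi|^2$. It therefore suffices to study the first derivative at zero. Its $j$th block is
\begin{equation}\label{eq:der}
\ii s_j\Big\{\frac1T\sum_t(\xi z_j)_{\pi_j(t)}\prod_{k\ne j}z_{k,\pi_k(t)}-\PP(\xi z_j)\prod_{k\ne j}\PP z_k\Big\}.
\end{equation}

(i) Without permutation, every average in \eqref{eq:der} consists of coordinates of $\PP(\xi e^{\ii s'e})$, with some entries of $s$ possibly set to zero. As $\theta_q$ is monotone and summable, $\theta_q=O(1/q)$. The moving-average weights of the VAR decay geometrically, so $\xi_t-E_t^q\xi_t$ is also $O(1/q)$ in $L^2$. Replace $(\xi_t,e_t)$ by $E_t^q(\xi_t,e_t)$. By the Cauchy--Schwarz inequality this changes the average, and its mean, by $O(1/q)$ in expected norm. The new summands are $q$-dependent, so their average is within $O_p(\sqrt{q/T})$ of its mean. Take $q=\lceil T^{1/3}\rceil$.

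(ii) Condition on the data and on all permutations except $\pi_k$. Let $(a_t)$ not depend on $\pi_k$, and put $b_t=z_{kt}-\phi_k$. Then
\[
\frac1T\sum_ta_tb_{\pi_k(t)}=\frac1m\sum_{u=1}^mc(u,\sigma(u)),\qquad c(u,v)=\frac1\ell\sum_{r=1}^\ell a_{(u-1)\ell+r}\,b_{(v-1)\ell+r},
\]
with $\sigma$ a uniform permutation of $\{1,\dots,m\}$. The mean is $\ell^{-1}\sum_ra^{[r]}b^{[r]}$, where $[r]$ denotes the average over the $m$ observations at position $r$ of their block. By the variance formula of Hoeffding (1951), the variance is at most $m^{-2}(m-1)^{-1}\sum_{u,v}|c(u,v)|^2$. Hence
\[
E_{\pi_k}\Big|\frac1T\sum_ta_tb_{\pi_k(t)}\Big|^2\le\PP|a|^2\Big\{\frac4{m-1}+\frac1\ell\sum_r|b^{[r]}|^2\Big\}.
\]
By \eqref{eq:cov} with $q=0$, the last factor has expectation at most $C(1+|s|^2)/m$.

In \eqref{eq:der}, replace the factors $z_{k,\pi_k(t)}$ by $\phi_k$ one at a time, using this bound with $\PP|a|^2\le\PP|\xi|^2=O_p(1)$. Replace each $\PP z_k$ by $\phi_k$ as well, using \eqref{eq:cov}. The two terms in braces then cancel. The expression in braces is therefore $O_p(m^{-1/2})$ in norm, with or without the factor $s_j$. Its first coordinate is $\mu^\pi$, so both claims follow.
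\end{proof}

\begin{lemma}\label{le:clt}
Under \textup{(I)} there is a centred Gaussian element $Z$ of $\mathcal H$, with covariance of infinite rank, such that $\sqrt T\mu\Rightarrow Z$. For independent draws $\pi,\pi'$, the pair $\sqrt T(\mu^\pi,\mu^{\pi'})$ converges in law to two independent copies of $Z$. Also $\sqrt T\mu=T^{-1/2}\sum_t\zeta_t+o_p(1)$. For i.i.d.\ shocks, $\ell$ need not diverge.
\end{lemma}

\begin{proof}
Under (I) we may drive each series by its own independent copy of $(\varepsilon_t)$, since this leaves the joint law unchanged. Let $\zeta_t^\pi$ be \eqref{eq:zeta} with $z_{j,\pi_j(t)}$ in place of $z_{jt}$. Expanding both products in $\mu^\pi$ gives
\[
\mu^\pi=\PP\zeta^\pi-\sum_{|\mathcal I|\ge2}\prod_{j\in\mathcal I}(\PP z_j-\phi_j)\prod_{j\notin\mathcal I}\phi_j .
\]
By independence and \eqref{eq:cov}, the sum is $O_p(1/T)$ in norm.

\emph{Truncation.} Replace every $z_{jt}$ in $\sqrt T\PP\zeta^\pi$ by $E_t^qz_{jt}$. By telescoping, the error is a finite sum of normalized sums of products. Each product has one factor $z_j-E^qz_j$, and its other factors are independent of it with second moments at most one. By \eqref{eq:cov}, the mean squared norm of the error is at most $C\theta_q$, for every $\pi$ and $T$. By Theorem~3.2 of Billingsley (1999), it suffices to prove the limits for fixed $q$. The same bound shows that the resulting Gaussian laws converge as $q\to\infty$. The limit $Z$ has the continuous covariance kernel $\sum_kE[\zeta_0(s)\zeta_k(s')]$, which determines its law because $\overline{\zeta_t(s)}=\zeta_t(-s)$. For i.i.d.\ shocks we take $\varepsilon_t=e_t$ and $q=1$.

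\emph{Covariances.} Fix $q$ and let $\ell\ge2q-1$. Terms with different sets $\mathcal I$ are uncorrelated. Given the permutations, the covariance contributed by $\mathcal I$ is a bounded deterministic factor times
\begin{equation}\label{eq:pc}
\frac1T\sum_{t,t'}\prod_{j\in\mathcal I}\gamma_j\big(\pi_j(t)-\pi_j'(t')\big).
\end{equation}
Here the autocovariances $\gamma_j(k)$ depend on $(s_j,s_j')$, are bounded by one, and vanish for $|k|\ge q$.

Let $p_{tt'}=\Pr(|\pi_j(t)-\pi_j'(t')|<q)$, so that $\sum_{t'}p_{tt'}\le2q$. If $\pi'$ is independent of $\pi$, then $p_{tt'}\le1/(m-1)$. The same holds if $\pi'=\pi$ and $t,t'$ lie in different blocks. The permutations are independent across $j$ and $|\mathcal I|\ge2$. These pairs therefore contribute at most $T^{-1}\sum p_{tt'}^2\le2q/(m-1)$ to the expected absolute value of \eqref{eq:pc}. If $\pi'=\pi$, the pairs within a block contribute
\[
\sum_{|k|<q}(1-|k|/\ell)\prod_{j\in\mathcal I}\gamma_j(k)\ \to\ \sum_k\prod_{j\in\mathcal I}\gamma_j(k).
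\]
This is also the limit without permutation. All these bounds are uniform in $(s,s')$.

\emph{Normality.} Given the permutations, a linear functional of the pair is $T^{-1/2}$ times a sum of $T$ bounded variables whose dependency graph has bounded degree. Each cumulant of such a sum is $O(T)$ (Janson, 1988). After normalization the cumulants of order three and higher vanish, so all finite-dimensional projections have the stated Gaussian limits. The mean squared norms converge as well, as do those of the projections. Hence the mean squared norm beyond the first $n$ vectors of an orthonormal basis vanishes as $T\to\infty$ and then $n\to\infty$. This gives convergence in $\mathcal H$. The unpermuted sum is handled in the same way.

\emph{Rank.} Let $f$ be a real trigonometric polynomial and $f_v(x)=\sin(vx)/v$. The product of the centred variables $f(e_{1t})$ and $f_v(e_{2t})$ is a linear combination of values of $\zeta_t$. Its long-run variance is the sum over lags of the products of the two autocovariances. As $v\to0$, $f_v(e_{2t})\to e_{2t}$ in $L^2$, and $e_{2t}$ is serially uncorrelated. By dominated convergence the long-run variance tends to $\Var f(e_{1t})\,Ee_{2t}^2$. Since $e_{1t}$ has a density, this form is positive definite on spaces of functions $f$ of any finite dimension. The continuous covariance kernel of $Z$ thus has infinite rank.
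\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adj}]
Assume (I), and put $\mathcal R_{h'}(v)=\min_\delta\|v+D\delta\|_{h'}^2$. For $h'$ near $h$, $\|D\delta\|_{h'}\ge|\delta|/C$ on the orthogonal complement of the kernel of $D$. So the minimum is attained at some $|\delta|\le C\|v\|$, and $\mathcal R$ is jointly continuous. For any $v_T=O_p(1)$ in $\mathcal H$ we claim that
\[
\min_\delta\Big\{\|v_T+\hat D\delta\|_{\hat h}^2+\lambda_T\sum_j|\delta_j|^2/\hat h_j^2\Big\}=\mathcal R_{\hat h}(v_T)+o_p(1).
\]
For the upper bound, insert the $O_p(1)$ minimizer of the right side. For the lower bound, comparison with $\delta=0$ shows that the minimizer of the left side is $O_p(\lambda_T^{-1/2})=O_p(T^{1/4})$. At that point $(\hat D-D)\delta=o_p(1)$ by Lemma~\ref{le:exp}(i).

Adding an element of the range of $D$ does not change $\mathcal R$. Lemma~\ref{le:exp} therefore gives
\[
\widetilde Q=\mathcal R_{\hat h}(\sqrt T\mu)+o_p(1),\qquad \widetilde Q^\pi=\mathcal R_{\hat h}(\sqrt T\mu^\pi)+o_p(1).
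\]
By Lemma~\ref{le:clt}, $\widetilde Q\Rightarrow\mathcal R_h(Z)$, and two permuted statistics converge to independent copies of this limit. Its distribution function $\widetilde F$ is continuous, because $Z$ has infinite rank and $D$ has finite rank. As in Hoeffding (1952), the empirical distribution function of the permuted statistics has mean tending to $\widetilde F$ and variance tending to zero at each point. It therefore converges to $\widetilde F$ uniformly in probability. The $p$-value is $1-\widetilde F(\widetilde Q)+o_p(1)$, which is asymptotically uniform.

Assume (D). Then $\|\hat\mu\|_{\hat h}\to_p\|\phi-\prod_j\phi_j\|_h>0$. Since $\hat D=O_p(1)$, the triangle and Cauchy--Schwarz inequalities give $\|\hat\mu\|_{\hat h}^2\le O_p(\lambda_T^{-1})\,\widetilde Q/T$. On the other hand, $\widetilde Q^\pi/T\le Q^\pi/T=O_p(1/m)$ by Lemma~\ref{le:exp}(ii). As $m\lambda_T\to\infty$ and $Q\ge\widetilde Q$, both $p$-values have expectation tending to zero.
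\end{proof}

\begin{lemma}\label{le:an}
If $Z$ is a centred Gaussian element of a separable Hilbert space, the distribution function of $\|Z\|^2$ is real analytic on $(0,\infty)$.
\end{lemma}

\begin{proof}
The Laplace transform of $\|Z\|^2$ is $M(z)=\prod_k(1+2\omega_kz)^{-1/2}$, with summable $\omega_k\ge0$. It is analytic off the negative axis, and $|M|\le1$ for $\operatorname{Re}z\ge0$. Let $z=-u+\ii v$ with $0\le u\le|v|$, and put $a=2\omega_ku$. Then
\[
|1+2\omega_kz|^2\ge(1-a)^2+a^2\ge e^{-C\min(a,1)} .
\]
Thus $\log|M(z)|\le C\sum_k\min(\omega_ku,1)$, which is $o(u)$ as $u\to\infty$.

The distribution function at $x>0$ is the limit of $(2\pi\ii)^{-1}\int_{1-\ii n}^{1+\ii n}e^{zx}M(z)z^{-1}dz$. Move the contour to the rays $z=1-r\pm\ii r$, $r\ge0$. By the bound above, the horizontal connecting segments contribute $O(1/n)$. The integral over the rays converges locally uniformly for complex $x$ with $|\operatorname{Im}x|<\operatorname{Re}x$, and is therefore analytic there.
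\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
The components of $e_t$ are independent of each other and of $X_t$. The definition of $D$ therefore gives
\[
D\hat\delta=\sum_{j\ne k}\hat\Delta_{jk}D_{jk},\qquad D_{jk}=\ii s_jE[e_{kt}e^{\ii s'e_t}]=s_j\partial_k\phi .
\]
As in the previous proof, the $p$-value is $1-F_0(Q)+o_p(1)$, where now $Q=T\|\mu+D\hat\delta\|_h^2+o_p(1)$. Expanding the zero sample covariance of $\hat e_1$ and $\hat e_2$ gives
\begin{equation}\label{eq:white}
\hat\Delta_{12}+\hat\Delta_{21}=-\PP(e_1e_2)+o_p(T^{-1/2}).
\end{equation}

\emph{Part (i).} The central limit theorem for i.i.d.\ Hilbert-space variables gives $\sqrt T(\mu,(\hat\Delta_{jk})_{j\neq k})\Rightarrow(Z,\Delta)$. By Lemma~\ref{le:an}, $F_0$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, and $F_1$ is continuous on $(0,\infty)$. The stated limit follows. Since $F_1-F_0$ is analytic, it remains to prove $F_1\ne F_0$.

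Let $\mathcal L$ be the space of real square-integrable $f(e)$ with $E[f\mid e_j]=0$ for every $j$. Define $(Uf)(s)=E[f(e)e^{\ii s'e}]$, and give the target space the norm $\|\cdot\|_h$. The operator $U$ is Hilbert--Schmidt, and it is injective by Fourier uniqueness. The variable $\zeta(s)$ is the projection of $e^{\ii s'e}$ on the complexification of $\mathcal L$. Hence $\langle v,\zeta\rangle_h=U^*v$.

Let $\varrho_j$ be minus the logarithmic derivative of the density of $e_j$. It is square-integrable and centred. Integration by parts gives $E[\varrho_j(e_j)z_j]=\ii s_j\phi_j$ and $E[\varrho_j(e_j)e_j]=1$. Thus $u_{jk}=\varrho_j(e_j)e_k$ lies in $\mathcal L$, and $D_{jk}=Uu_{jk}$. Define $N:\mathcal L\to L^2$ by
\[
Nf=f+\sum_{j\ne k}E[fu_{jk}]\,\psi_{jk}.
\]
The covariance operators of $Z$ and of $Z_1=Z+\sum\Delta_{jk}D_{jk}$ are $UU^*$ and $UN^*NU^*$. The operator $N^*N-I$ has finite rank. By \eqref{eq:white}, $\psi_{12}+\psi_{21}=-e_1e_2$. It follows that $N(e_1e_2)=0$, and so $\det(N^*N)=0$.

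Put $K=U^*U$. The Fredholm determinant is multiplicative, invariant under cyclic shifts, and continuous in trace norm (Simon, 2005, Chapter~3). For $x>0$ we obtain
\[
\left(\frac{Ee^{-x\|Z\|_h^2/2}}{Ee^{-x\|Z_1\|_h^2/2}}\right)^2=\frac{\det(I+xN^*NK)}{\det(I+xK)}=\det\big\{I+(N^*N-I)\,xK(I+xK)^{-1}\big\}.
\]
Because $K$ is injective, the self-adjoint operator $xK(I+xK)^{-1}$ tends strongly to $I$ as $x\to\infty$. Its product with the finite-rank operator then converges in trace norm. The ratio tends to $\det(N^*N)=0$, so $F_1\ne F_0$.

\emph{Part (ii).} A common rescaling of the shocks changes neither $Q$ nor $\hat\Delta$. We may thus work with the marginal characteristic function $\phi_L(s)=0.9e^{-s^2/2}+0.1e^{-L^2s^2/2}$. The distance between two independent draws stochastically dominates $|N(0,2)|$, and it has that law with probability $0.81$. The common limiting bandwidth therefore lies in a compact subset of $(0,\infty)$ that does not depend on $L$.

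The function $D_{jk}$ is odd in $s_j$ and $s_k$ and even in the other coordinates. Project $D\hat\delta$ orthogonally on the functions that are odd in $s_1$ and $s_2$ and symmetric under their exchange. The result is $\frac12(\hat\Delta_{12}+\hat\Delta_{21})(D_{12}+D_{21})$. On $[0,1]^d$ both $D_{12}$ and $D_{21}$ are non-positive, and
\[
|D_{12}(s)|\ge C^{-1}s_1\,L^2s_2e^{-L^2s_2^2/2}.
\]
Integrating the square gives $\|D_{12}+D_{21}\|_h^2\ge L/C$. Hence
\[
Q^{1/2}\ge C^{-1}\sqrt{LT}\,|\hat\Delta_{12}+\hat\Delta_{21}|-\sqrt T\|\mu\|_h+o_p(1).
\]
By \eqref{eq:white}, $\sqrt T(\hat\Delta_{12}+\hat\Delta_{21})\Rightarrow N(0,1)$. Also $E\|Z\|_h^2\le1$, since $\zeta(s)$ is a projection of a variable of modulus one. So $1-F_0(x)\le1/x$, and $\widehat S=1$ implies $Q\le2/\alpha$ outside an event of vanishing probability. Therefore
\[
\limsup\Pr(\widehat S=1)\le\Pr(\|Z\|_h\ge L^{1/6})+\Pr\big\{\sqrt L\,|\nu|\le C(L^{1/6}+\sqrt{2/\alpha})\big\}\le CL^{-1/3}.\qedhere
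\]
\end{proof}

\section{The persistence axis}\label{ap:P}

Throughout, Assumptions~\ref{as:weak} and~\ref{as:cg} hold. Changing the sign of one $\nu_{kt}$ preserves the conditional law of $e_t$ given $\mathcal F_{t-1}$. We call this property sign symmetry.

\begin{lemma}\label{le:pop}
Over orthogonal matrices with rows $o_j'$, the function $\sum_j\{EG(\nu)-EG(o_j'e)\}^2$ is maximized exactly at the signed permutation matrices. Moreover $\Lambda_{jk}>0$ for $j\ne k$. The matrix $\Omega$ is non-singular and block diagonal, with one block for each unordered pair.
\end{lemma}

\begin{proof}
The derivative of $v\mapsto G(\sqrt v)$ is $\tanh\sqrt v/(2\sqrt v)$, which is strictly decreasing. As DB observed, $F(v)=EG(\sqrt v\nu)$ is therefore strictly concave. For a unit vector $o$, conditioning on $V$ gives
\[
\kappa(o):=EG(\nu)-EG(o'e)=F(1)-EF\Big(\sum_ko_k^2V_k\Big).
\]
Jensen's inequality gives $0\le\kappa(o)\le\sum_ko_k^2\kappa_k$. The second inequality is strict if $o$ has two non-zero entries, because the corresponding variances differ with positive probability. Hence $\kappa(o)^2\le\sum_ko_k^2\kappa_k^2$, with equality exactly at the signed coordinate vectors. Summing over the rows proves the first claim.

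We have $\kappa_j\geq0$, with equality only if $V_j=1$ almost surely. So $\kappa_j+\kappa_k>0$. Gaussian integration by parts gives $2F'(v)=Eg'(\sqrt v\nu)$, $a_{jk}=2E[F'(V_j)V_k]$ and $b_j=2E[F'(V_j)V_j]$. By strict concavity,
\[
a_{jk}-b_j=2E[F'(V_j)(V_k-V_j)]>2E[F(V_k)-F(V_j)]=2(\kappa_j-\kappa_k).
\]
It follows that $\Lambda_{jk}>2(\kappa_j-\kappa_k)^2\ge0$.

The function $\psi_{jk}$ depends only on $(e_j,e_k)$ and is odd in each. By sign symmetry, different unordered pairs are uncorrelated. Within a pair, $\psi_{jk}+\psi_{kj}=-e_je_k$. The ratio $\psi_{jk}/(e_je_k)$ is not constant, because $g(x)/x$ is not constant, $\kappa_j+\kappa_k>0$, and $(e_j,e_k)$ has a positive density. Each block is therefore non-singular.
\end{proof}

Let $\PP^*$ denote the average over a resample. Stochastic orders refer to the joint law of data and resample.

\begin{lemma}\label{le:boot}
\textup{(i)} For integrable $f(\xi_t)$, both $\PP f$ and $\PP^*f$ converge in probability to $Ef$. The convergence is uniform over a compact parameter set if $f$ is continuous in the parameter and has an integrable envelope.

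\textup{(ii)} Let $f_t=f(\xi_t)$ satisfy $E[f_t\mid\mathcal F_{t-1}]=0$ and $Ef_t^2=\sigma^2<\infty$. Then $TE(\PP f)^2=\sigma^2$ and, for $m\geq2$, $TE(\PP^*f)^2\le3\sigma^2$. Also $\sqrt T\PP f\Rightarrow N(0,\sigma^2)$, and the conditional law of $\sqrt T(\PP^*-\PP)f$ converges in probability to the same limit.
\end{lemma}

\begin{proof}
(i) Unconditionally, each resampled block is a stretch of the stationary process. So $E|\PP^*f-Ef|\le E|\ell^{-1}\sum_{t\le\ell}f(\xi_t)-Ef|$, which vanishes by the ergodic theorem. The same theorem covers $\PP$. Uniformity follows by covering the family with finitely many $L^1$ brackets.

(ii) The claims about $\PP$ follow from orthogonality and the central limit theorem for stationary ergodic martingale differences (Billingsley, 1961). Put $n=T-\ell+1$ and $\beta_u=\ell^{-1/2}\sum_{t=u}^{u+\ell-1}f_t$. Then $\sqrt T\PP^*f$ is $m^{-1/2}$ times the sum of $m$ independent draws from $\beta_1,\dots,\beta_n$.

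The conditional mean of $\PP^*f$ is $\sum_tw_tf_t$, with $0\le w_t\le1/n$ and $\sum_tw_t=1$. This gives $TE(\PP^*f)^2\le(1+T/n)\sigma^2\le3\sigma^2$. It also gives $T\sum_t(w_t-1/T)^2\le T/n-1\to0$, so the conditional mean is $\PP f+o_p(T^{-1/2})$. In particular $n^{-1}\sum_u\beta_u\to_p0$.

Since $\beta_1\Rightarrow N(0,\sigma^2)$ and $E\beta_1^2=\sigma^2$, the variables $\beta_1^2$ are uniformly integrable. The conditional Lindeberg sum $n^{-1}\sum_u\beta_u^2\mathbf 1\{|\beta_u|>\epsilon\sqrt m\}$ thus vanishes in $L^1$ for each $\epsilon>0$.

It remains to show that $n^{-1}\sum_u\beta_u^2\to_p\sigma^2$. The sequence $E_t^\ell f_t$ is again a martingale difference. Substituting it for $f_t$ changes each $\beta_u$ by $\{E(f_t-E_t^\ell f_t)^2\}^{1/2}=o(1)$ in $L^2$. The new squares are $2\ell$-dependent and uniformly integrable, with mean tending to $\sigma^2$. As $\ell/n\to0$, truncation and Chebyshev's inequality complete the proof.
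\end{proof}

\begin{lemma}\label{le:lin}
The recovery of Definition~\ref{de:rec} is root-$T$ and whitened. For $j\ne k$ and $\psi_{jk}$ as in \eqref{eq:psi},
\[
\hat\Delta_{jk}=\PP\psi_{jk}+o_p(T^{-1/2}),\qquad \hat\Delta^*_{jk}=\PP^*\psi_{jk}+o_p(T^{-1/2}).
\]
We may take $\hat\Delta_{jj}=0$. With probability tending to one, $I-\hat B$ is then $(I+\hat\Delta)(I-B)$ with each row divided by its diagonal entry, and likewise for $\hat B^*$. This remains true for $B=H/\sqrt T$.
\end{lemma}

\begin{proof}
The proof uses only Lemma~\ref{le:boot} to control averages, so it applies to $\PP^*$ as well as to $\PP$.

\emph{Consistency.} Least squares gives $(I-B)\hat u_t=e_t-\hat\Gamma X_t$ with $\hat\Gamma=\PP(eX')\{\PP(XX')\}^{-1}$. The matrix $E[X_tX_t']$ is non-singular, because the innovations have identity covariance. The sequence $e_tX_t'$ is a martingale difference. It is square-integrable by the last condition of Assumption~\ref{as:cg} and Minkowski's inequality. So $\hat\Gamma=O_p(T^{-1/2})$, and the sample covariance $\hat\Sigma$ of $e_t-\hat\Gamma X_t$ tends to $I$.

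The matrix $\hat M=\hat W(I-B)^{-1}$ maximizes the contrast of $M(e_t-\hat\Gamma X_t)$ over $M=O\hat\Sigma^{-1/2}$ with $O$ orthogonal. This problem does not involve $B$. Its objective converges uniformly in $O$ to that of Lemma~\ref{le:pop}. After a signed row permutation, therefore, $\hat M\to_pI$. By acyclicity, every non-trivial row permutation of $I-B$ has a zero on its diagonal. The ordering rule thus selects this arrangement with probability tending to one.

With $c_j=\hat M_{jj}\to_p1$ we can now write
\[
\hat e_j=c_j(e_j+r_j),\qquad r_j=\sum_{k\ne j}\hat\Delta_{jk}e_k+\hat\gamma_j'X,
\]
where $\hat\Delta=o_p(1)$ and $\hat\gamma=O_p(T^{-1/2})$. The formula for $\hat B$ follows from $\hat W=\diag(c_j)(I+\hat\Delta)(I-B)$.

\emph{Expansion.} Put $\rho_T=|\hat\Delta|+T^{-1/2}$. Let $f$ be $g$ or the identity, and let $j\ne k$. Then
\[
c_k^{-1}\PP[f(\hat e_j)\hat e_k]=\PP[f(c_je_j)e_k]+\PP[f(\hat e_j)r_k]+c_j\PP\Big[r_je_k\int_0^1f'(c_je_j+vc_jr_j)\,dv\Big].
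\]
When $c_j\in[1/2,2]$, the first term differs from $\PP[f(e_j)e_k]$ by at most
\[
|c_j-1|^{1/2}\Big(\int_{1/2}^2\big\{\PP[f'(ve_j)e_je_k]\big\}^2dv\Big)^{1/2}.
\]
The summands are martingale differences bounded by $|e_je_k|$, which is square-integrable. By Lemma~\ref{le:boot}(ii) the difference is $o_p(T^{-1/2})$.

In the other two terms, the entries of $\hat\Delta$ and $\hat\gamma$ multiply averages with envelope $C(|e|^2+|X|^2)$. By Lemma~\ref{le:boot}(i) these averages converge to $E[f(e_j)(e',X')]$ and $E[f'(e_j)e_k(e',X')]$. By sign symmetry, only the entries for $e_j$ and for $e_k$, respectively, can be non-zero. Hence
\begin{equation}\label{eq:f}
\PP[f(\hat e_j)\hat e_k]=\PP[f(e_j)e_k]+\hat\Delta_{kj}E[f(e_j)e_j]+\hat\Delta_{jk}E[f'(e_j)e_k^2]+o_p(\rho_T).
\end{equation}

Whitening gives $\PP[\hat e_j\hat e_k]=0$. Optimality under rotations of the $(j,k)$ plane gives $\hat\kappa_j\PP[g(\hat e_j)\hat e_k]=\hat\kappa_k\PP[g(\hat e_k)\hat e_j]$, where $\hat\kappa_j=EG(\nu)-\PP G(\hat e_j)\to_p\kappa_j$. By \eqref{eq:f}, up to errors $o_p(\rho_T)$,
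\begin{gather*}
\hat\Delta_{jk}+\hat\Delta_{kj}=-\PP[e_je_k],\\
\kappa_j\big\{\PP[g(e_j)e_k]+a_{jk}\hat\Delta_{jk}+b_j\hat\Delta_{kj}\big\}=\kappa_k\big\{\PP[g(e_k)e_j]+a_{kj}\hat\Delta_{kj}+b_k\hat\Delta_{jk}\big\}.
\end{gather*}
Eliminate $\hat\Delta_{kj}$ and divide by $\Lambda_{jk}>0$. This gives $\hat\Delta_{jk}=\PP\psi_{jk}+o_p(\rho_T)$. Each $\psi_{jk}$ is a square-integrable martingale difference, so $\PP\psi_{jk}=O_p(T^{-1/2})$. Therefore $\rho_T=O_p(T^{-1/2})$.
\end{proof}

DB order the rows by maximizing the absolute diagonal sum. Lemma~\ref{le:lin} holds for that rule too if $\max|B_{jk}|<d/(d-1)$, which for $d=2$ is their condition $|b|<2$. Indeed, a cycle of length $k\geq2$ in a row permutation meets a zero of $I-B$, so it contributes at most $(k-1)\max|B_{jl}|<k$. The lemma also holds if blocks of residuals are resampled without refitting the VAR, since the proof uses only $\hat\Gamma=O_p(T^{-1/2})$.

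\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{le:lin}, $\hat B$ is a smooth function of $\hat\Delta$ that equals $B$ at zero, and $\hat B^*$ is the same function of $\hat\Delta^*$. Lemma~\ref{le:boot}(ii), the Cram\'er--Wold device and the delta method give (i).

Since $\sqrt T\eta_T\to\infty$, the share of resamples with $\max|\hat B^*_{jk}-B_{jk}|\ge\eta_T$ has expectation tending to zero. Consider any other resample, with $T$ so large that every non-zero $|B_{jk}|$ exceeds $2\eta_T$. The entries that reach the cutoff are then exactly the non-zero entries of $B$, and they have the correct signs. With probability tending to one the same holds for $\hat B$. In that event, if $B\ne0$, the leading edge is one of these entries. This proves (ii).

Part (iii) follows from Lemma~\ref{le:lin} and Theorem~\ref{th:adj}. Finally, independent standardized $t_3$ shocks satisfy (I). After multiplication by a common normalized i.i.d.\ lognormal scale they satisfy (D), because their absolute values are positively correlated. Either process can be combined with any acyclic $B$, including $B=0$.
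\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:oc}]
By Lemma~\ref{le:lin}, $\hat B=B-\hat\Delta+O_p(1/T)$, and likewise for $\hat B^*$. So the off-diagonal part of $\sqrt T\hat B$ converges in law to $Y$. The conditional law of the off-diagonal part of $\sqrt T(\hat B^*-\hat B)$ tends to $N(0,\Omega)$.

Put $\hat z=\sqrt T|\hat B_{\hat J}|/\sigma_{\hat J}$. The marginal bootstrap distribution functions converge uniformly, and there are finitely many edges. The stability of $\hat J$ is therefore $s_\tau(\hat z)+o_p(1)$, and its sign consistency is $\Phi(\hat z-\tau)/s_\tau(\hat z)+o_p(1)$. Since $\Omega$ is non-singular, $J$ is almost surely unique and $\hat z\Rightarrow|Y_J|/\sigma_J$, which has no atoms. Both functions of $\hat z$ are strictly increasing on $[0,\infty)$, except that $s_0\equiv1>\underline s$. The limit follows.

The upper bound is the union bound over the $d(d-1)$ entries. Under exchangeability all $\sigma_{jk}$ equal a common $\sigma$, so the limiting event is $\max|Y_{jk}|\ge z^*\sigma$. The entries with $j<k$ are independent by Lemma~\ref{le:pop}, which gives the lower bound.
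\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:twin}]
We use a product perturbation of Sarmanov type. Choose functions $p_1,p_2$, bounded by $1/2$ in absolute value and not almost surely zero, such that $Ep_2(V_2)=0$ and
\[
E[p_1(V_1)f(e_1)]=0\quad\text{for } f(x)\in\{1,\ x^2,\ xg(x),\ g(x)^2,\ g'(x)\}.
\]
This is possible because five linear conditions are imposed on $p_1$ in an infinite-dimensional space. Multiply the law of $V$ by the density $1+p_1(V_1)p_2(V_2)$. Both assumptions still hold. All marginals are unchanged, and so are the laws of all pairs of shocks other than $(e_1,e_2)$.

For that pair, the expectation of $f(e_1)f_2(e_2)$ is unchanged whenever $f$ is in the list and $f_2(e_2)$ is integrable. The moments $a_{12}$ and $a_{21}$ are of this form, so the functions $\psi_{jk}$ are unchanged. The second moments of $(\psi_{12},\psi_{21})$ are sums of terms of this form. As $\Omega$ is block diagonal under both laws, it is unchanged too. By Lemmas~\ref{le:boot} and~\ref{le:lin}, all the limits in the statement depend on the shocks only through $\Omega$.

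Under the new law, the characteristic function of $(e_1,e_2)$ differs from the product of its marginals by
\[
E[p_1(V_1)e^{-s_1^2V_1/2}]\;E[p_2(V_2)e^{-s_2^2V_2/2}].
\]
By uniqueness of Laplace transforms, neither factor vanishes identically. Hence (D) holds.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amengual, D., G. Fiorentini and E. Sentana (2022). Moment tests of independent components. \emph{SERIEs} 13.

Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12.

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

Br\"uggemann, R., C. Jentsch and C. Trenkler (2016). Inference in VARs with conditional heteroskedasticity of unknown form. \emph{Journal of Econometrics} 191.

Doan Nguyen, T. A. and A. Bucciol (2026). Persistence is not independence: a structural credibility protocol for distribution based recovery in VARLiNGAM. arXiv:2610.25238.

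Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Annals of Statistics} 1.

Hallin, M., S. G. Meintanis and K. Nordhausen (2024). Consistent distribution-free affine-invariant tests for the validity of independent component models. arXiv:2404.07632.

Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23.

Hyv\"arinen, A. and J. Hurri (2004). Blind separation of sources that have spatiotemporal variance dependencies. \emph{Signal Processing} 84.

Hyv\"arinen, A., K. Zhang, S. Shimizu and P. O. Hoyer (2010). Estimation of a structural vector autoregression model using non-Gaussianity. \emph{Journal of Machine Learning Research} 11.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Annals of Probability} 16.

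Kawanabe, M. and K.-R. M\"uller (2005). Estimating functions for blind separation when sources have variance dependencies. \emph{Journal of Machine Learning Research} 6.

Komatsu, Y., S. Shimizu and H. Shimodaira (2010). Computing $p$-values of LiNGAM outputs via multiscale bootstrap. arXiv:0909.2904.

K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Annals of Statistics} 17.

Martinoli, M., D. Di Francesco, A. Moneta and R. Seri (2026). Distance covariance for ICA-based identification: asymptotic theory and estimation. arXiv:2612.18562.

Matteson, D. S. and R. S. Tsay (2017). Independent component analysis via distance covariance. \emph{Journal of the American Statistical Association} 112.

Mesters, G. and P. Zwiernik (2024). Non-independent components analysis. arXiv:2206.13668.

Miettinen, J., K. Nordhausen, H. Oja, S. Taskinen and J. Virta (2017). The squared symmetric FastICA estimator. \emph{Signal Processing} 131.

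Moneta, A., D. Entner, P. O. Hoyer and A. Coad (2013). Causal inference by independent component analysis: theory and applications. \emph{Oxford Bulletin of Economics and Statistics} 75.

Nazarov, A. I. (2009). On a set of transformations of Gaussian random functions. arXiv:0805.1967.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), \emph{Probability and Statistics}. Wiley.

Petrova, Yu. P. (2019). $L_2$-small ball asymptotics for a family of finite-dimensional perturbations of Gaussian functions. arXiv:1905.07804.

Pfister, N., P. B\"uhlmann, B. Sch\"olkopf and J. Peters (2018). Kernel-based tests for joint independence. \emph{Journal of the Royal Statistical Society B} 80.

Sen, A. and B. Sen (2014). Testing independence and goodness-of-fit in linear models. \emph{Biometrika} 101.

Shen, C., J. Chung, R. Mehta, T. Xu and J. T. Vogelstein (2024). Independence testing for temporal data. arXiv:1908.06486.

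Shimizu, S., P. O. Hoyer, A. Hyv\"arinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research} 7.

Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.

Wang, G., W. K. Li and K. Zhu (2021). New HSIC-based tests for independence between two stationary multivariate time series. \emph{Statistica Sinica} 31.

Wornbard, J., Z. Shen, D. Meunier and A. Gretton (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

\endgroup
\end{document}
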